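# Separating Thresholds from Smooth Nonlinearity in Heterogeneous Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when unit-specific thresholds can be told apart from smooth nonlinearity. Every unit has its own $s$-times differentiable response curve in every period, which absorbs heterogeneous slopes and interactive fixed effects. The threshold variable may be endogenous. We assume independence across units given the common shocks, bounded moments, smooth conditional densities of the threshold variable that do not vanish at the thresholds, and jumps that keep their sign over time within a unit. Two periods then identify a weighted distribution of the thresholds, without instruments or estimated factors. Our main result is the minimax detection boundary. If a fixed share $\pi\in(0,1)$ of the units has a threshold and $N\asymp T^a$ with $a>(s+1)/\{s(2s+1)\}$, the smallest detectable jump has exact order
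$$\min_{k=2,4,6,\dots}\ (NT^k)^{-\frac{sk-1}{k(2sk+k-1)}}.$$
Every even $k$ is optimal on some interval of $a$, so the boundary has infinitely many phases. For smaller $a$, the cross-section does not improve on the exponent of a single series. We also treat fixed $T$ and polynomially vanishing shares.

## 1. Introduction

Threshold regression makes a strong economic claim: behaviour changes abruptly when debt, inflation or trade openness crosses a particular level. Since Hansen (1999), panels have been used to assess such claims, because many units crossing the same level make a jump easy to see.

The level need not be the same for all units. Barassi, Karavias and Zhu (2023), henceforth BKZ, allow unit-specific thresholds and slopes together with interactive fixed effects (IFE). In their fully heterogeneous model the cross-section serves to remove the factors, and each threshold is then studied from one time series. This requires a long panel, an exogenous threshold variable, and no more factors than regressors.

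It also leaves open whether the thresholds are there at all. The null hypothesis of BKZ is linearity, so a rejection may reflect curvature or remaining confounding. In the saving–investment relationship they reject for a fifth of the countries, while Hacıoğlu Hoke and Kapetanios (2021) model the same relationship by a smooth transition. Ordinary pooling cannot decide between these readings, because steps at smoothly dispersed locations average to a smooth curve.

This paper asks how much a panel can reveal about thresholds when no parameter is shared and the competing explanation is any smooth response. Smoothness is measured by a known integer $s\ge1$. The results hold under the conditions listed in the abstract and stated in Section 4.

First, two periods identify the distribution of thresholds, weighted by the size of the jump and by how often a unit is near its threshold. The estimator averages products of $k$ outcomes from the same unit at nearby values of the threshold variable. It needs no instruments, factor estimates, rank condition or mixing condition. With undersmoothing and a non-degeneracy condition, its mean group $t$-statistic is asymptotically standard normal under the smooth null, whether $T$ is fixed or growing.

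Second, these statistics attain the minimax detection boundary. Suppose that a fixed share $\pi\in(0,1)$ of units has a threshold. For fixed $T\ge2$ the boundary is $N^{-(2s-1)/(8s+2)}$, and pairs of observations attain it. When $N\asymp T^a$, the optimal order passes through $k=2,4,6,\dots$ as $a$ decreases to $(s+1)/\{s(2s+1)\}$. At and below that value, pooling gives no polynomial gain.

The lower bound is the main technical step. We construct random smooth curves whose first several moment tensors simultaneously approximate those of a rare jump. A telescoping identity then assembles them into an alternative with at most one threshold per unit.

The closest panel paper is BKZ. Chudik et al. (2017), Miao, Li and Su (2020), and Ditzen, Karavias and Westerlund (2026) allow IFE, the last with fixed $T$, but assume a common threshold and linear regimes. For a single sample, Porter and Yu (2015) test for a discontinuity at an unknown point, and Yu and Phillips (2018) show that a jump identifies a threshold without instruments. Those methods see the jump in one regression function, whereas here it may be invisible both in each unit and in the average.

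Several ingredients have earlier sources. Müller and Stadtmüller (1999) recover the sum of squared jumps of one curve from nearby pairs, and Aït-Sahalia and Jacod (2009) use higher powers to isolate jumps. Graham and Powell (2012) exploit units whose regressors barely move, and Golovkine, Klutchnikoff and Patilea (2022) learn regularity from many noisy curves. Our density condition is a panel version of that in Lee (2008). Moment matching in lower bounds follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and the truncation we use is a hyperbolic cross (Dũng, Temlyakov and Ullrich, 2018). Carpentier (2015) tests the smoothness of a single signal. To our knowledge, the panel identification result and the detection boundary are new.

Sections 2 and 3 present the model and the estimator, and Section 4 lists the assumptions. Section 5 treats identification and the null distribution, Section 6 derives the detection boundary, and Section 7 concludes. The proofs are in the appendices.

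## 2. A Nonparametric Heterogeneous Threshold Model

For $i=1,\dots,N$ and $t=1,\dots,T$ we observe $(y_{it},q_{it})$, where
$$y_{it}=g_{it}(q_{it})+\iota_i\,d_{it}(q_{it})\,\mathbb I\{q_{it}\le\gamma_i\}+u_{it}.\tag{1}$$
Here $g_{it}$ and $d_{it}$ are unobserved random smooth functions, $\iota_i\in\{0,1\}$ records whether unit $i$ has a threshold, and $\gamma_i$ is its location. We scale the threshold variable so that $\gamma_i\in[1/4,3/4]$ and use only observations with $q_{it}\in[0,1]$. The expected share of units with a threshold is
$$\pi=N^{-1}\sum_{i=1}^N\mathbb P(\iota_i=1),$$
and the null hypothesis is $\pi=0$.

The BKZ equation
$$y_{it}=\beta_i'x_{it}+\delta_i'w_{it}\mathbb I\{q_{it}\le\gamma_i\}+\lambda_i'f_t+\varepsilon_{it}$$
has the form (1). Let $x_{it}(q)$ and $w_{it}(q)$ be the regressors with the threshold variable set to $q$, and take
$$g_{it}(q)=\beta_i'x_{it}(q)+\lambda_i'f_t+\varepsilon_{it},\qquad d_{it}(q)=\delta_i'w_{it}(q),\qquad u_{it}=0.$$
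The factors and the serially correlated error are thus part of $g_{it}$. The extra term $u_{it}$ accommodates discrete outcomes.

One period cannot reveal the thresholds. Suppose $y_{it}=\pm1$ has conditional mean $\delta_i\mathbb I\{q_{it}\le\gamma_i\}$ and the sign of $\delta_i$ is an independent fair coin. Then a single outcome is itself a fair coin. With two periods, exogenous $q_{it}$ and conditionally independent outcomes, however,
$$E(y_{i1}y_{i2}\mid q_{i1}=q,\ q_{i2}=q')=E\big[\delta_i^2\,\mathbb I\{\gamma_i\ge\max(q,q')\}\big].$$
This surface has a crease along $q=q'$ even when $\gamma_i$ has a smooth density. Products of smooth curves have no crease. Our estimator measures the crease and its higher-order analogues.

## 3. Estimation

Fix an even integer $k\le T$ and a bandwidth $h\le1/8$. Let $\Psi$ be a nonzero $C^s$ function supported in $[-1,1]$, for example $(1-v^2)_+^{s+1}$. Put $\psi=\Psi^{(s)}$, $\kappa=\int\{\Psi^{(s-1)}\}^k>0$, and
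$$Z_{it}(c)=\frac{y_{it}}h\,\psi\Big(\frac{q_{it}-c}h\Big).$$
Write $\operatorname{ave}_S$ for the average over all sets $S$ of $k$ distinct dates. For a function $\varphi$ on $[0,1]$, define
$$U_i(\varphi)=\frac1{\kappa h}\operatorname{ave}_S\int_{1/8}^{7/8}\varphi(c)\prod_{t\in S}Z_{it}(c)\,dc,\qquad \hat\Lambda(\varphi)=\frac1N\sum_{i=1}^NU_i(\varphi).\tag{2}$$
The kernel nearly annihilates smooth functions. Using distinct dates removes the noise variance, and using an even $k$ stops jumps of opposite signs from cancelling across units.

With $U_i=U_i(1)$, the mean group statistic is
$$t_k=\sum_iU_i\Big/\Big(\sum_iU_i^2\Big)^{1/2},$$
and large positive values are evidence of thresholds.

## 4. Assumptions

Common shocks are treated as fixed, so all probabilities are conditional on them. Let $\mathscr G_i$ be a sigma-field with respect to which $\iota_i$, $\gamma_i$ and all the curves of unit $i$ are measurable. Let $\|g\|_s$ be the largest supremum norm on $[0,1]$ of the derivatives of $g$ of orders $0,\dots,s$.

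Fix constants $2\le L_1\le L_2\le\cdots$. The conditions below are imposed for every $n$, although results on the statistic of order $k$ use only $n\le4k$. Constants $C$ may depend on $s,k,\Psi$ and the $L_n$, but not on $N,T,h,\rho$ or $\pi$.

**Assumption A.1 (Cross-Section).** The units are independent. They need not be identically distributed.

**Assumption A.2 (Smooth Curves).** The functions $g_{it}$ and $d_{it}$ are $C^s$. There are $\rho\in(0,1]$ and $\mathscr G_i$-measurable $B_{it}\ge1$ such that
$$\|g_{it}\|_s\le B_{it},\qquad\|d_{it}\|_s\le\rho B_{it},\qquad T^{-1}\sum_tE(B_{it}^n\mid\iota_i)\le L_n^n.$$

**Assumption A.3 (Errors).** Given $\mathscr G_i$ and $q_{i1},\dots,q_{iT}$, the $u_{it}$ are independent over $t$, have mean zero, and satisfy $|u_{it}|\le B_{it}$. The conditional law of $u_{it}$ depends on $q_{i1},\dots,q_{iT}$ only through $q_{it}$.

**Assumption A.4 (Smooth Threshold Variable).** For every set $S$ of $n$ dates, $q_{iS}=(q_{it})_{t\in S}$ has a conditional density $p_{iS}$ on $[0,1]^n$ given $\mathscr G_i$. This density and its partial derivatives of order at most $s$ in each argument are continuous and bounded by $L_n$.

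**Assumption A.5 (Visible Thresholds).** When $\iota_i=1$, the jumps $d_{i1}(\gamma_i),\dots,d_{iT}(\gamma_i)$ have a common sign and absolute values at least $\rho$. For every even $k\le T$,
$$N^{-1}\sum_i\operatorname{ave}_SE\{\iota_i\,p_{iS}(\gamma_i,\dots,\gamma_i)\}\ge\pi/L_k.$$

**Assumption A.6 (Non-degeneracy).** The product of $E(\prod_{t\in S}y_{it}^2\mid q_{iS}=q)$ and the density of $q_{iS}$ at $q$, averaged over $i$ and over $|S|=k$, is at least $1/L_k$ on $[0,1]^k$.

Let $\mathcal P_0$ be the class of laws satisfying A.1–A.4 with $\pi=0$. Let $\mathcal P_1(\rho,\pi)$ be the class satisfying A.1–A.5 with the given $\rho$ and $\pi>0$.

Assumption A.2 restricts the factor component only through time averages of its moments. The number and strength of the factors play no role. Setting $\rho=T^{-\alpha}$ gives the shrinking threshold effects of Hansen (2000) and BKZ.

Assumption A.4 takes the place of exogeneity. It holds if $q_{it}=q_{it}^*+\zeta_{it}$, where $q_{it}^*$ is $\mathscr G_i$-measurable and the $\zeta_{it}$ are i.i.d., independent of $\mathscr G_i$, with a bounded density that has $s$ bounded continuous derivatives. The component $q_{it}^*$ may depend in any way on factors, slopes, thresholds and the errors $\varepsilon_{it}$ of all periods. Such a decomposition exists, for example, when the idiosyncratic parts of the regressors and errors are jointly Gaussian given the unit's coefficients, with covariance eigenvalues bounded away from zero.

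Assumption A.5 lets the sign of the jump differ between units, but excludes pure kinks. Assumption A.6 is used only for the null distribution of $t_k$. We require more smoothness and more moments than BKZ, so neither set of assumptions contains the other.

## 5. Asymptotic Theory

Throughout, $\varphi$ is bounded by one and has Lipschitz constant at most one. The target of (2) is
$$\Lambda(\varphi)=\frac1N\sum_i\operatorname{ave}_SE\Big[\iota_i\,\varphi(\gamma_i)\,p_{iS}(\gamma_i,\dots,\gamma_i)\prod_{t\in S}d_{it}(\gamma_i)\Big].$$
Under the null, $\Lambda=0$. Under A.5 the weights are nonnegative and $\Lambda(1)\ge\pi\rho^k/L_k$. The ratio $\Lambda(\varphi)/\Lambda(1)$ is then the mean of $\varphi$ under a weighted distribution of thresholds. Define
$$V=h^{-1}(Th)^{-k},\qquad h_k=(NT^k)^{-1/(2sk+k-1)}.$$

**Theorem 1.** *Under A.1–A.4, for every $N$, every even $k\le T$ and every $h\le1/8$,*
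$$|E\hat\Lambda(\varphi)-\Lambda(\varphi)|\le C\big\{h^{sk-1}+\pi\rho^k(h+h^s/\rho)\big\},$$
$$N\operatorname{Var}\hat\Lambda(\varphi)\le N^{-1}\sum_iEU_i(\varphi)^2\le C\big\{V+h^{2sk-2}+\pi\rho^{2k}\big\}.$$
*In particular, $\Lambda(\varphi)=\lim_{h\to0}E\hat\Lambda(\varphi)$ is identified. For $k=2$, two periods suffice.*

The weighting can be undone under a random coefficient assumption. Suppose that $T=2$, units are i.i.d., $d_{it}\equiv\delta_i$, and $(\iota_i,\delta_i,\gamma_i)$ is independent of $(q_{i1},q_{i2})$. Then
$$\Lambda(\varphi)=E\{\iota_i\delta_i^2\,\bar p(\gamma_i,\gamma_i)\,\varphi(\gamma_i)\},$$
where $\bar p$ is the observable density of $(q_{i1},q_{i2})$. If $\bar p$ is positive on the diagonal and $E(\iota_i\delta_i^2\mid\gamma_i)$ is a positive constant, the law of $\gamma_i$ itself is identified. The threshold variable may still be correlated with the errors and loadings.

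**Theorem 2.** *Fix an even $k$ and let $N\to\infty$, with $T\ge k$ fixed or varying. Suppose that $h/h_k\to0$ and $NT^kh^{k-1}\to\infty$. Along any sequence of laws in $\mathcal P_0$ that satisfy A.6, $t_k\stackrel d\to N(0,1)$.*

No bootstrap or long-run variance estimate is needed. A date that appears only once in a product of kernels contributes a factor $h^s$, whatever the serial dependence. Smoothness therefore does the work usually done by a mixing condition.

## 6. The Detection Boundary

Define the minimax testing risk
$$\mathcal R=\inf_{\text{tests}}\Big\{\sup_{\mathcal P_0}\mathbb P(\text{reject})+\sup_{\mathcal P_1(\rho,\pi)}\mathbb P(\text{accept})\Big\}.$$
Thresholds are detectable when $\mathcal R\to0$. When $\mathcal R\to1$, no test improves asymptotically on ignoring the data. The relevant measures of signal strength are
$$\mathcal I_k=NT^k(\pi\rho^k)^{r_k},\qquad r_k=\frac{2sk+k-1}{sk-1},\qquad k=2,4,\dots$$
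In this section $N\to\infty$, and $T$, $\rho$ and $\pi$ may depend on $N$.

**Theorem 3.** *Suppose that $N\pi\to\infty$ and $\mathcal I_k\to\infty$ for some fixed even $k\le T$. Take $h\le h_k$ with $(h_k/h)^{(k+1)/2}=o(\mathcal I_k^{1/r_k})$, for instance $h=h_k$. Then:*

*i) the test that rejects when $\hat\Lambda(1)>\pi\rho^k/(2L_k)$ has both error probabilities tending to zero uniformly, so $\mathcal R\to0$;*

*ii) uniformly over $\mathcal P_1(\rho,\pi)$, $t_k\stackrel p\to\infty$ and $\hat\Lambda(\varphi)/\hat\Lambda(1)-\Lambda(\varphi)/\Lambda(1)\stackrel p\to0$.*

A bandwidth with $h/h_k\to0$ slowly enough satisfies the conditions of both Theorems 2 and 3. The next theorem is the converse, and it applies to all tests.

**Theorem 4.** *Suppose that $T\rho^{2+1/s}\le(NT)^{-\eta}$ for some fixed $\eta>0$. Then $\mathcal R\to1$ in each of the following cases:*

*i) $\limsup\pi<1$, and $\mathcal I_k\,\mathbb I\{k\le T\}\to0$ for every fixed even $k$;*

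*ii) $\pi\in(0,1]$ is unrestricted, and $\mathcal I_k(\log N)^{r_k}\,\mathbb I\{k\le T\}\to0$ for every fixed even $k$.*

The quantity $T\rho^{2+1/s}$ is the information in one series. A jump of size $\rho$ can be replaced by a smooth transition of width $\rho^{1/s}$, which changes about $T\rho^{1/s}$ conditional means by about $\rho$ each. A single series therefore cannot resolve jumps of smaller order than $T^{-s/(2s+1)}$.

Combining Theorems 3 and 4 gives the main result.

**Theorem 5.** *Consider testing $\mathcal P_0$ against $\mathcal P_1(\rho,\pi)$.*

*i) Let $T\ge2$ and $\pi\in(0,1)$ be fixed. Then $\mathcal R\to0$ if $\rho N^{(2s-1)/(8s+2)}\to\infty$, and $\mathcal R\to1$ if this quantity tends to zero.*

*ii) Let $N\asymp T^a$ and $\pi\asymp T^{-b}$, with $0\le b<a$. Define*
$$\alpha^*=\sup_{k=2,4,\dots}\Big\{\frac{(a+k)(sk-1)}{k(2sk+k-1)}-\frac bk\Big\}.\tag{3}$$
*For $\rho=T^{-\alpha}$ with $\alpha\ge0$, we have $\mathcal R\to0$ if $\alpha<\alpha^*$, and $\mathcal R\to1$ if $\alpha>\alpha^*$.*

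*iii) In the setting of ii), $\alpha^*\ge s/(2s+1)$, with strict inequality if and only if*
$$a>\frac{s+1}{s(2s+1)}+\frac{2s+1}s\,b.\tag{4}$$
*If (4) holds, the supremum in (3) is attained. If also $\limsup\pi<1$, then $\mathcal R\to0$ whenever $\rho T^{\alpha^*}\to\infty$, and $\mathcal R\to1$ whenever $\rho T^{\alpha^*}\to0$.*

*iv) For $b=0$, every even $k$ is the unique maximizer in (3) on a nonempty open interval of $a$.*

Table 1 shows the first phases for $s=1$. In a square panel, for example, products of six observations are optimal and the boundary is $T^{-35/102}$.

**Table 1.** The detection boundary $T^{-\alpha^*}$ for $s=1$, $b=0$ and $N\asymp T^a$.

| Range of $a$ | Optimal $k$ | $\alpha^*$ |
|---|---|---|
| $a\ge16/7$ | 2 | $(2+a)/10$ |
| $48/43\le a\le16/7$ | 4 | $3(4+a)/44$ |
| $96/103\le a\le48/43$ | 6 | $5(6+a)/102$ |
| $2/3<a\le96/103$ | $8,10,12,\dots$ | given by (3) |
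| $0<a\le2/3$ | supremum not attained | $1/3$ |

The phases reflect a trade-off. A jump occupies one of about $1/h$ windows, while smooth variation can occupy all of them. A higher power favours one large signal over many small ones, but it is noisier.

Theorem 5 also shows that a scarcity of unit-level rejections need not mean that thresholds are rare. For $b=0$ and $a>3/(2s-1)$, the term $k=2$ gives $\alpha^*>1/2$. The panel then detects jumps smaller than $T^{-1/2}$, which a single Gaussian regression misses even when its functional form and threshold location are known.

Finally, the laws used to prove Theorem 4 have binary outcomes, no factors, and an i.i.d. exogenous threshold variable. In the exact-order statements of Theorem 5, therefore, the IFE, endogeneity and serial dependence allowed by A.1–A.5 do not change the rate.

## 7. Conclusion

A panel can establish that thresholds exist even when they are unit-specific, invisible in the average response, and too weak to detect in any one series. Under A.1–A.5, two periods identify their weighted distribution, and mean group statistics of even order attain the detection boundaries of Theorem 5.

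When (4) fails or $\pi$ approaches one, we determine the exponent of the boundary but not its subpolynomial factors. The theory takes $s$ as given and does not cover self-exciting models with $q_{it}=y_{i,t-1}$. Data-driven choices of $k$ and $h$, and finite-sample performance, remain to be studied.

## Appendix A. Proofs of Theorems 1–3

We drop the index $i$ where possible and write $A(c)=h^s+\iota\rho\,\mathbb I\{|c-\gamma|\le h\}$.

**Lemma 1.** *Assume A.2–A.4. Take $n\le4k$ dates $t_1,\dots,t_n$ and centres $c_1,\dots,c_n\in[1/8,7/8]$. Let $\mathcal S$ be the set of indices $l$ whose date occurs once, let $n_1=|\mathcal S|$, and let $n_2$ be the number of distinct dates that occur more than once. Then*
$$\Big|E\Big(\prod_{l=1}^nZ_{t_l}(c_l)\Bigm|\mathscr G\Big)\Big|\le C\,h^{n_1+n_2-n}\prod_{l=1}^nB_{t_l}\prod_{l\in\mathcal S}A(c_l).$$
*The product of the $Z_{t_l}(c_l)$ is zero if some date is attached to two centres more than $2h$ apart.*

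*Proof.* The last claim follows from the support of $\psi$. For the bound, condition first on $\mathscr G$ and all the $q_t$. By A.3 the expectation is a product over distinct dates of functions of the individual $q_t$. We integrate this product against the density in A.4.

A date of multiplicity $m\ge2$ gives a factor bounded by $CB_t^mh^{-m}$ and supported in an interval of length $2h$. It contributes $CB_t^mh^{1-m}$.

A date occurring once gives the factor
$$h^{-1}\psi\{(q-c)/h\}\big[g_t(q)+\iota d_t(q)\mathbb I\{q\le\gamma\}\big].$$
If $|c-\gamma|>h$, the bracket is $C^s$ on $[c-h,c+h]$, with derivatives bounded by $2B_t$. Otherwise, split it into the smooth part $g_t$ and a jump part bounded by $\iota\rho B_t$.

Expand the product over these parts. In each coordinate that carries a smooth part, integrate by parts:
$$\int h^{-1}\psi\Big(\frac{q-c}h\Big)F(q)\,dq=(-h)^s\int h^{-1}\Psi\Big(\frac{q-c}h\Big)F^{(s)}(q)\,dq.$$
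The resulting mixed derivatives are bounded by Leibniz's rule and A.4. Each smooth part thus contributes $CB_th^s$, and each jump part contributes $C\iota\rho B_t$. ∎

We also use a counting bound. Since $\prod_lB_{t_l}\le\sum_lB_{t_l}^n$, Assumption A.2 gives
$$\sum E\Big(\prod_lB_{t_l}\Bigm|\iota\Big)\le CT^{n_1+n_2},\tag{5}$$
where the sum runs over all dates with a given pattern of coincidences. We always integrate over the centres before applying (5), which removes the dependence on $\gamma$.

**Proof of Theorem 1.** Fix $S$ with $|S|=k$ and put $B_S=\prod_{t\in S}B_t$. If $\iota=0$ or $|c-\gamma|>h$, Lemma 1 bounds $|E(\prod_{t\in S}Z_t(c)\mid\mathscr G)|$ by $CB_Sh^{sk}$.

Otherwise, expand as in the proof of Lemma 1. The terms with at least one smooth part total at most $CB_S(h^{sk}+\rho^{k-1}h^s)$. In the remaining term, $p_S\prod_td_t$ has Lipschitz constant at most $CB_S\rho^k$, and each $q_t$ is within $2h$ of $\gamma$. That term therefore equals
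$$p_S(\gamma,\dots,\gamma)\prod_{t\in S}d_t(\gamma)\,\Big\{\Psi^{(s-1)}\Big(\frac{\gamma-c}h\Big)\Big\}^k+O(B_S\rho^kh).$$
Multiply by $\varphi(c)/(\kappa h)$ and integrate over $c$, using $|\varphi(c)-\varphi(\gamma)|\le h$ on $[\gamma-h,\gamma+h]\subset[1/8,7/8]$. Averaging over $S$ and $i$ with (5) gives the bias bound.

Next expand $U(\varphi)^2$ over pairs $(S,S')$ and centres $(c,c')$. Group the pairs by $m=|S\cap S'|$. By Lemma 1 and (5), the terms with $m=0$ contribute at most $C(h^{sk-1}+\iota\rho^k)^2$ to $E\{U(\varphi)^2\mid\iota\}$.

For $m\ge1$, only $|c-c'|\le2h$ matters. Using $A(c)^{k-m}A(c')^{k-m}\le A(c)^{2(k-m)}+A(c')^{2(k-m)}$, the contribution is at most
$$C(Th)^{-m}\big\{h^{2s(k-m)-1}+\iota\rho^{2(k-m)}\big\}.\tag{6}$$
Both terms in (6) are geometric in $m$, so each is bounded by the sum of its values at $m=0$ and $m=k$. Hence
$$E\{U(\varphi)^2\mid\iota\}\le C(V+h^{2sk-2}+\iota\rho^{2k}).$$
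Averaging over $i$ and using A.1 completes the proof. ∎

**Proof of Theorem 2.** Put $z=Th^{2s+1}$ and $\omega=T^kh^{k-1}$. By assumption $N\omega\to\infty$ and
$$Nh^{2sk-2}/V=Nz^k/h=(h/h_k)^{2sk+k-1}\to0.\tag{7}$$
In particular, $z\to0$.

*Second moments.* By (6) and (7), the terms with $S\ne S'$ contribute $o(V)$ to $EU_i^2$, uniformly in $i$. The terms with $S=S'$ contribute
$$\binom Tk^{-1}\operatorname{ave}_SE\Big\{\mathcal K(q_{iS})^2\prod_{t\in S}y_{it}^2\Big\},\qquad \mathcal K(q)=\frac1{\kappa h^{k+1}}\int_{1/8}^{7/8}\prod_{l=1}^k\psi\Big(\frac{q_l-c}h\Big)dc.$$
The function $\psi$ is continuous and $\int\psi^k>0$. So there is $c_0>0$ such that $\mathcal K(q)\ge c_0h^{-k}$ whenever $q_1\in[1/4,3/4]$ and $\max_l|q_l-q_1|\le c_0h$. Thus $\int\mathcal K^2\ge h^{-k-1}/C$. Assumption A.6 and Theorem 1 now give $\sum_iEU_i^2\asymp NV$.

*Fourth moments.* Expand $U_i^4$ over four sets of dates and four centres. Join two centres when they are within $2h$, and call the connected components clusters. In a nonzero term, no date belongs to two clusters. The bound from Lemma 1 and (5) therefore factorizes over clusters.

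Consider a cluster with $m$ centres, $n_1$ single dates and $n_2$ repeated dates. Its centres range over a set of volume at most $Ch^{m-1}$. Once $z\le1$, its factor is at most
$$Ch^{-1}(Th)^{n_1+n_2-mk}h^{sn_1}\le Ch^{-1}(Th)^{n_1/2+n_2-mk}.$$
For $m=1$, the left side is $Ch^{sk-1}$, which is at most $CV^{1/2}$ by (7). For $m\ge2$, we have $n_1+2n_2\le mk\le n_1+mn_2$, and hence $k\le n_1/2+n_2\le mk/2$. The right side is then at most
$$Ch^{-1}\{(Th)^{-mk/2}+(Th)^{k-mk}\}\le CV^{m/2}(1+\omega^{1-m/2}).$$
Multiplying over clusters and summing over the finitely many patterns gives $EU_i^4\le CV^2(1+\omega^{-1})$.

It follows that $\sum_iEU_i^4=o\{(NV)^2\}$. This gives Lyapunov's condition, and also $\sum_iU_i^2/\sum_iEU_i^2\stackrel p\to1$. Finally, $|EU_i|\le Ch^{sk-1}=o\{(V/N)^{1/2}\}$ by (7), so the means are negligible. ∎

**Proof of Theorem 3.** For $h\le h_k$,
$$h^{sk-1}\le(V/N)^{1/2}=(h_k/h)^{(k+1)/2}h_k^{sk-1},\qquad h_k^{sk-1}=\pi\rho^k\,\mathcal I_k^{-1/r_k}.$$
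Thus $(V/N)^{1/2}=o(\pi\rho^k)$. Eventually $\rho^k\ge h_k^{sk-1}$, so $h^s/\rho\le h_k^{1/k}\to0$.

Theorem 1 and $N\pi\to\infty$ now show that the root mean squared error of $\hat\Lambda(\varphi)$ is $o(\pi\rho^k)$, uniformly over both classes. On $\mathcal P_0$ we have $\Lambda=0$. On $\mathcal P_1(\rho,\pi)$ we have $\Lambda(1)\ge\pi\rho^k/L_k$ and $|\Lambda(\varphi)|\le\Lambda(1)$. This proves i) and the convergence of the ratio. Also,
$$\sum_iU_i^2=O_p(NV+N\pi\rho^{2k})=o_p\{(N\pi\rho^k)^2\},$$
so $t_k\stackrel p\to\infty$. ∎

## Appendix B. Proof of Theorem 4

Fix an even $K>1/\eta$. Constants in this appendix depend only on $s$ and $K$.

### B.1. Approximating a rare jump by smooth curves

We use compactly supported wavelets (Daubechies, 1992, Chapters 6–7). There are $C^s$ functions $\phi$ and $\vartheta$, supported in $[0,D]$ for some integer $D$, such that
$$\int\phi=1,\qquad\sum_l\phi(\cdot-l)=1,\qquad\int\vartheta=0.$$
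With $\vartheta_{jl}=\vartheta(2^j\cdot-l)$, the functions $\phi(\cdot-l)$ and $2^{j/2}\vartheta_{jl}$, for $j\ge0$ and $l\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$.

For $\gamma\in[0,1]$ define
$$Q_\gamma(v)=\sum_l\phi(v-l)\int_{-\infty}^\gamma\phi(v'-l)\,dv',\qquad R_\gamma(v)=\mathbb I\{v\le\gamma\}-Q_\gamma(v).$$
The derivatives of $Q_\gamma$ of orders $0,\dots,s$ are bounded by $C$. The function $R_\gamma$ vanishes outside $I=[-D,D+1]$ and is orthogonal to every $\phi(\cdot-l)$. Hence, in $L^2$,
$$R_\gamma=\sum_{j\ge0}\sum_l\theta_{jl}(\gamma)\vartheta_{jl},\qquad\theta_{jl}(\gamma)=2^j\int_{-\infty}^\gamma\vartheta_{jl}.$$
The coefficient $\theta_{jl}(\gamma)$ is bounded by $C$ and vanishes unless $\gamma\in I_{jl}=2^{-j}[l,l+D]$. From now on we use only indices for which $I_{jl}$ meets $[0,1]$. The corresponding wavelets are supported in $I$.

Let $\nu$ be the law of $\pm R_\gamma$, with a fair sign and an independent uniform $\gamma\in[0,1]$. Let $\mathcal B$ be the set of $C^s$ functions on $\mathbb R$ that vanish outside $I$ and whose derivatives of orders $0,\dots,s$ are bounded by one.

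For a signed measure $\sigma$ on functions, put $\mu_n(\sigma)=\int X^{\otimes n}d\sigma(X)$, where $X^{\otimes n}(v_1,\dots,v_n)=\prod_lX(v_l)$. Call $\sigma$ symmetric if it is invariant under $X\mapsto-X$. The norm $\|\cdot\|$ is that of $L^2(I^n)$.

**Lemma 2.** *For every $\epsilon\in(0,1/2]$ there are finitely supported symmetric probability measures $\nu_0,\nu_1$ on $\mathcal B$ such that*
$$\Delta=(1-\epsilon)\nu_1+\epsilon\nu-\nu_0$$
*satisfies $\|\mu_k(\Delta)\|^2\le C\epsilon^{r_k}$ for $k=2,4,\dots,K$.*

*Proof. Step 1: decomposition by scale.* Fix an even $k\le K$. For $\mathbf j=(j_1,\dots,j_k)$, let $|\mathbf j|=\sum_mj_m$ and $j^*=\max_mj_m$. We have the orthogonal expansion $\mu_k(\nu)=\sum_{\mathbf j}W_{\mathbf j}$, where
$$W_{\mathbf j}=\sum_{\mathbf l}w_{\mathbf{jl}}\bigotimes_{m=1}^k\vartheta_{j_ml_m},\qquad w_{\mathbf{jl}}=\int_0^1\prod_{m=1}^k\theta_{j_ml_m}(\gamma)\,d\gamma.$$
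Here $|w_{\mathbf{jl}}|\le C2^{-j^*}$, and $w_{\mathbf{jl}}=0$ unless the intervals $I_{j_ml_m}$ have a common point.

Suppose, after relabelling, that $j_1=j^*$. There are at most $C2^{j^*}$ values of $l_1$, and each has at most $C$ companions $(l_2,\dots,l_k)$ with a nonzero coefficient. Therefore $\|W_{\mathbf j}\|^2\le C2^{-j^*-|\mathbf j|}$.

If $|\mathbf j|=n$, each $j_m$ lies between $n-(k-1)j^*$ and $j^*$. Thus
$$\sum_{|\mathbf j|=n}2^{-j^*}\le\sum_{j\ge n/k}(kj-n+1)^k\,2^{-j}\le C2^{-n/k}.\tag{8}$$
The truncation $W^{(n)}=\sum_{|\mathbf j|<n}W_{\mathbf j}$ consequently satisfies
$$\|\mu_k(\nu)-W^{(n)}\|^2\le C2^{-n(1+1/k)}.\tag{9}$$

*Step 2: representation by smooth curves.* Again take $j_1=j^*$. By Step 1, $W_{\mathbf j}$ is a sum of at most $C$ functions of the form
$$W=\sum_lw_l\,\vartheta_{j_1l}\otimes\vartheta_{j_2,l_2(l)}\otimes\cdots\otimes\vartheta_{j_k,l_k(l)},\qquad|w_l|\le C2^{-j^*}.$$
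Take independent fair signs $e_{ml}$ and set
$$X_1=\sum_lw_l\Big(\prod_{m=2}^ke_{m,l_m(l)}\Big)\vartheta_{j_1l},\qquad X_m=\sum_le_{ml}\,\vartheta_{j_ml}\quad(m\ge2).$$
Then $E(X_1\otimes\cdots\otimes X_k)=W$. At any level the supports have bounded overlap, so $X_1\in C2^{sj_1-j^*}\mathcal B$ and $X_m\in C2^{sj_m}\mathcal B$.

Hence $W_{\mathbf j}$ is a finite linear combination of tensor products of elements of $\mathcal B$, with absolute coefficients summing to at most $C2^{s|\mathbf j|-j^*}$. By (8), the corresponding sum for $W^{(n)}$ is at most $C(2^{n(s-1/k)}-1)$.

The function $W^{(n)}$ is invariant under permutations of its arguments, so each tensor product can be replaced by its symmetrization. With independent fair signs $e_m$, polarization gives
$$\operatorname{Sym}(X_1\otimes\cdots\otimes X_k)=\frac{k^k}{k!}\,E\Big[e_1\cdots e_k\Big(\frac1k\sum_me_mX_m\Big)^{\otimes k}\Big].$$
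Since $\mathcal B$ is convex and symmetric, $W^{(n)}=\mu_k(\sigma_k')$ for a finitely supported signed measure $\sigma_k'$ on $\mathcal B$ with total variation at most $C(2^{n(s-1/k)}-1)$.

*Step 3: separating the orders.* A Vandermonde system gives a finitely supported signed measure $\omega_k$ on $[-1,1]$ with
$$\int x^m\,d\omega_k(x)=\mathbb I\{m=k\},\qquad 0\le m\le K.$$
As $k$ is even, we may take $\omega_k$ symmetric. Let $\sigma_k$ be the image of $\omega_k\otimes\sigma_k'$ under $(x,X)\mapsto xX$.

Then $\sigma_k$ is symmetric, $\mu_k(\sigma_k)=W^{(n)}$, and $\mu_m(\sigma_k)=0$ for every other $m\in\{0,\dots,K\}$. Its total variation is at most $C_1(2^{n(s-1/k)}-1)$. Choose the largest $n\ge0$ for which this bound does not exceed $1/(K\epsilon)$. By maximality and (9),
$$\|\mu_k(\nu)-\mu_k(\sigma_k)\|^2\le C\epsilon^{(k+1)/(sk-1)}.$$

*Step 4: probability measures.* Let $\sigma=\sigma_2+\sigma_4+\dots+\sigma_K$. The measure $\epsilon\sigma$ has total mass zero and total variation at most one. Its positive and negative parts $\sigma^+$ and $\sigma^-$ are symmetric and have a common mass $m_0\le1/2$. With $\delta_0$ the point mass at the zero function, set
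$$\nu_0=\sigma^++(1-m_0)\delta_0,\qquad(1-\epsilon)\nu_1=\sigma^-+(1-\epsilon-m_0)\delta_0.$$
Then $\Delta=\epsilon(\nu-\sigma-\delta_0)$. The claim follows because $r_k=2+(k+1)/(sk-1)$. ∎

### B.2. The two hypotheses

Let $H=(C_2\rho)^{1/s}$, with $C_2$ a large constant. Place $M\asymp1/H$ disjoint cells $I_j=c_j+HI$ inside $[1/4,3/4]$. The assumption on $\rho$ implies that $M\ge N^{\eta/(2s+1)}/C$ for large $N$. Put
$$\tau=\min\{-\log(1-\pi),\,2\log N\},\qquad\epsilon=1-e^{-\tau/M}\le\tau/M.$$
Then $M\epsilon^2\to0$, so Lemma 2 applies for large $N$. We have $\tau\le C\pi$ in case i), with $C$ also depending on $\limsup\pi$, and $\tau\le C\pi\log N$ in case ii). In both cases, for each fixed even $k$,
$$NT^k(\tau\rho^k)^{r_k}\,\mathbb I\{k\le T\}\to0.\tag{10}$$

Each unit independently draws $(X_1,\dots,X_M)$ from one of the two laws
$$\Xi_0=\nu_0^{\otimes M},$$
$$\Xi_1=(1-\epsilon)^M\nu_1^{\otimes M}+\sum_{J=1}^M\epsilon(1-\epsilon)^{J-1}\,\nu_1^{\otimes(J-1)}\otimes\nu\otimes\nu_0^{\otimes(M-J)}.$$
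Its $q_t$ are i.i.d. uniform on $[0,1]$ and independent of this draw. Its outcomes $y_t\in\{-1,1\}$ are conditionally independent, with means
$$\bar y(q_t)=\rho\sum_jX_j\{(q_t-c_j)/H\}.$$
These means are bounded by $C\rho<1$ for large $N$.

If all $X_j\in\mathcal B$, then $\|\bar y\|_s\le\rho H^{-s}\le1$. If $X_J=\pm R_\gamma$, then
$$\bar y(q)=g(q)\pm\rho\,\mathbb I\{q\le c_J+H\gamma\},\qquad\|g\|_s\le C\rho H^{-s}\le1,$$
by the choice of $C_2$. Thus A.1–A.5 hold with $B_{it}=2$ and $p_{iS}=1$. The law generated by $\Xi_0$ belongs to $\mathcal P_0$.

Under $\Xi_1$, a unit has one threshold with probability $1-e^{-\tau}$ and none otherwise. This probability equals $\pi$ unless $\pi>1-N^{-2}$. In that case, moving mass at most $N^{-2}$ to the threshold components makes it $\pi$, and changes the law of the panel by at most $1/N$ in total variation.

It therefore suffices to show that $N\chi^2\to0$, where $\chi^2$ is the chi-square divergence between the laws of one unit under $\Xi_1$ and $\Xi_0$. The divergence between the panels is then $(1+\chi^2)^N-1\to0$. Their total variation distance vanishes, and so $\mathcal R\to1$.

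### B.3. The divergence

Replacing $\nu_0$ by $(1-\epsilon)\nu_1$ one coordinate at a time gives the telescoping identity
$$\Xi_1-\Xi_0=\sum_{J=1}^M(1-\epsilon)^{J-1}\,\nu_1^{\otimes(J-1)}\otimes\Delta\otimes\nu_0^{\otimes(M-J)}.\tag{11}$$

Condition on $q=(q_1,\dots,q_T)$. Let $n_j$ be the number of points in $I_j$, and put $v_t=(q_t-c_j)/H$ for those points. Let $E_y$ denote expectation over independent fair signs $y_t$. For a signed measure $\sigma$, define
$$\ell_j(\sigma)=\int\prod_{t:\,q_t\in I_j}\{1+\rho y_tX(v_t)\}\,d\sigma(X),\qquad[\sigma]_j=E_y\frac{\ell_j(\sigma)^2}{\ell_j(\nu_0)}.$$
The null density of the outcomes relative to fair signs is $\prod_j\ell_j(\nu_0)$.

Insert (11) in the chi-square divergence. The cross term for $J<J'$ contains the factor $E_y\ell_{J'}(\Delta)$, which is the total mass of $\Delta$ and hence zero. Since $[\nu_0]_j=1$ and $[\nu_1]_j=1+[\nu_1-\nu_0]_j$, the conditional divergence satisfies
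$$\chi^2(q)\le\sum_{J=1}^M[\Delta]_J\prod_{j<J}\big(1+[\nu_1-\nu_0]_j\big).\tag{12}$$

Pair $X$ with $-X$ and apply the inequality of arithmetic and geometric means. This gives
$$\ell_j(\nu_0)\ge(1-\rho^2)^{n_j/2}\ge(1+\rho^2)^{-n_j}\qquad\text{for }\rho\le1/2.$$
The products $\prod_{t\in S}y_t$ are orthonormal under $E_y$, so
$$[\sigma]_j\le F_j(\sigma):=(1+\rho^2)^{n_j}\sum_{S}\rho^{2|S|}\,\{\mu_{|S|}(\sigma)(v_S)\}^2,$$
where $S$ runs over the sets of at most $T$ points in $I_j$.

The quantity $F_j(\sigma)$ is defined for any finite configuration of points, and it does not decrease when a point is added. By Chebyshev's inequality, a Poisson variable with mean $2T$ is at least $T$ with probability at least $1/2$. After substituting the $F_j$ in (12), we may therefore replace the $T$ uniform points by a Poisson process of intensity $2T$, at the cost of a factor of two.

The cells are then independent. Conditioning on $n_j$ gives
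$$EF_j(\sigma)=e^{2T|I_j|\rho^2}\sum_{n=0}^T\frac{\{2TH\rho^2(1+\rho^2)\}^n}{n!}\,\|\mu_n(\sigma)\|^2.$$

Put $z=T\rho^{2+1/s}\le1$, so that $TH\rho^2\le Cz$. The moment of order zero and the odd moments of $\Delta$ vanish. Moreover, $\|\mu_n(\Delta)\|^2\le C^n$ for all $n\ge1$. Lemma 2 yields
$$EF_j(\Delta)\le C\mathcal E,\qquad\mathcal E=\sum_{\substack{k\text{ even}\\2\le k\le\min(K,T)}}z^k\epsilon^{r_k}+z^{K+1}.$$
Since $\nu_1-\nu_0=\Delta+\epsilon(\nu_1-\nu)$, we also have $EF_j(\nu_1-\nu_0)\le C(\mathcal E+\epsilon^2)$. Hence
$$N\chi^2\le CNM\mathcal E\,\exp\{CM(\mathcal E+\epsilon^2)\}.$$

It remains to show that $NM\mathcal E\to0$. Use $M\asymp\rho^{-1/s}$, $\epsilon\le\tau/M$ and the identity $(2s+1)k-1=r_k(sk-1)$. These give
$$NMz^k\epsilon^{r_k}\le CNT^k\tau^{r_k}\rho^{\{(2s+1)k+r_k-1\}/s}=CNT^k(\tau\rho^k)^{r_k}.$$
By (10), the sum of these terms tends to zero. Finally, $M\le CT/z$, so
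$$NMz^{K+1}\le CNTz^K\le C(NT)^{1-\eta K}\to0.$$
Thus $N\chi^2\to0$. ∎

## Appendix C. Proof of Theorem 5

In i), $\mathcal I_k\asymp N\rho^{kr_k}$ for each fixed $k$. We have $2r_2=(8s+2)/(2s-1)\le4+6/s$. For $k\ge4$, $kr_k>8+4/s>2r_2$. Hence $\mathcal I_2\to0$ implies $\mathcal I_k\to0$ for all even $k$. It also makes $\rho$ polynomially small in $N$, as Theorem 4 requires. Theorems 3 and 4 i) give the claim.

For the remaining parts, define
$$e(x)=\frac{(1+ax)(s-x)}{2s+1-x}-bx,\qquad0\le x\le1/2.$$
Then $\alpha^*=\sup_ke(1/k)\ge e(0)=s/(2s+1)$, and
$$\mathcal I_k\asymp\big(\rho T^{e(1/k)}\big)^{kr_k}.$$
Also $N\pi\to\infty$, because $b<a$. If $\alpha<\alpha^*$, Theorem 3 applies for some fixed $k$. If $\alpha>\alpha^*$, then $T\rho^{2+1/s}$ and every $\mathcal I_k$ decay polynomially, and Theorem 4 ii) applies. This proves ii).

The function $e$ is an affine function minus $(s+1)\{1+a(2s+1)\}/(2s+1-x)$, so it is strictly concave. Its derivative is
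$$e'(x)=\frac{a\{(s-x)(2s+1-x)-(s+1)x\}-(s+1)}{(2s+1-x)^2}-b.\tag{13}$$
Thus $\alpha^*>e(0)$ if and only if $e'(0)>0$, which is (4). In that case the supremum is attained, because $e(1/k)\to e(0)$. If $\rho T^{\alpha^*}\to\infty$, Theorem 3 applies at a maximizing $k$. If $\rho T^{\alpha^*}\to0$, every $\mathcal I_k\to0$ and $T\rho^{2+1/s}$ decays polynomially, so Theorem 4 i) applies. This proves iii).

On $[0,1/2]$, the expression in braces in (13) is at least $2s^2-s-3/4>0$. For $b=0$ and any even $k$, there is therefore an $a>0$ with $e'(1/k)=0$. At this $a$, $e(1/k)$ strictly exceeds the values of $e$ at the neighbouring points of $\{1/2,1/4,\dots\}$. The strict inequalities persist for nearby $a$, and concavity then makes $k$ the unique maximizer. This proves iv). ∎
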